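# Fusing Without Overfitting: An Adjusted Likelihood for the Central Subspace When the Dimension Is Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

Dimension-reduction methods that use intraslice covariance matrices overfit when the response is sliced finely. Their likelihood is unbounded as soon as one slice has no more observations than there are predictors. We propose an explicit adjustment of that likelihood and study its global maximizer when $p/n\to\gamma\in(0,1)$. We assume that the irrelevant part of the predictors is normal and independent of the rest, and that the sufficient predictors have nonsingular variance given the response. For any fixed structural dimension, and convergent slicing schemes with $o(n)$ slices, the maximizer over a large enough bounded set attains an accuracy given by one matrix equation. It uses neither the link nor the population covariance matrix, and fusing more schemes never lowers this accuracy. We also prove a matching bound. For fixed slices and sufficient predictors with a density and four moments, no affine equivariant estimator based on slice means and covariances does better, even if it knows the link.

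KEY WORDS: Inverse regression; Likelihood acquired directions; Proportional asymptotics; Slicing scheme; Sufficient dimension reduction.

## 1. INTRODUCTION

Sufficient dimension reduction seeks a few linear combinations $\beta^TX$ of the predictors $X\in\mathbb R^p$ that carry all of their information about a response $Y$. The smallest such $\mathrm{span}(\beta)$ is the central subspace (Cook 1998), and we write $d$ for its dimension. Sliced inverse regression (SIR; Li 1991), sliced average variance estimation (SAVE; Cook and Weisberg 1991), directional regression (DR; Li and Wang 2007) and likelihood acquired directions (LAD; Cook and Forzani 2009) estimate it from the first two moments of $X$ within slices of $Y$.

The user must choose the slices. Coarse slices discard information, and fine slices give poorly estimated moments, especially second moments (Li and Zhu 2007). Cook and Zhang (2014) proposed to fuse several schemes instead of choosing one. For fixed $p$ and fixed schemes, they proved that fusing cannot increase the asymptotic variance of the optimal first-moment estimator of Cook and Ni (2005). They also observed that fully fusing LAD can be impractical, because every slice needs a well-conditioned covariance matrix.

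This obstacle is most serious when $p$ is proportional to $n$. Even SIR is then inconsistent (Lin, Zhao, and Liu 2018), and the question is how much correlation with the sufficient predictors can be achieved. Sharp answers exist for spectral estimators. Mondelli and Montanari (2019), Luo, Alghamdi, and Lu (2019) and Dudeja et al. (2020) optimized them for one index. Kovačević, Zhang, and Mondelli (2025), Defilippis et al. (2025) and Krzakala, Mergny, and Piccolo (2026) studied recovery thresholds for several indices. These articles use isotropic designs, and their optimal weights are calculated from the link. In dimension reduction the link and the predictor covariance matrix are both unknown.

In this article, we replace the logarithm in the LAD objective by another explicit function and insert the factor $1-p/n$. Under the conditions of Section 3.1, which include normality of the irrelevant predictors, we prove three results for every fixed $d$.

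1. The maximizer, over a large enough bounded set, attains an explicit accuracy with as many as $o(n)$ slices.
2. For fixed slices, and sufficient predictors with a density and four moments, no equivariant method based on slice means and covariances exceeds that accuracy.
3. The accuracy never decreases when schemes are fused.

Thus, in this setting, one estimator does as well as every such method with every fixed slicing scheme.

Section 2 introduces the estimator and Section 3 states its properties. Section 4 gives the two results behind them, and Section 5 is a discussion. Proofs are in the Appendix.

Inequalities between symmetric matrices are in the Loewner order, and scalar functions act on eigenvalues. We write $|A|$ for the determinant, $A^+$ for the Moore–Penrose inverse, $A_+$ for the positive part and $P_{\mathcal A}$ for an orthogonal projection. The statement $A_n\ge B_n-o_p(1)$ means that $(B_n-A_n)_+\to0$ in probability.

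## 2. METHODOLOGY AND ESTIMATION

### 2.1 Review of LAD and Fused Slicing

Take quantile slicing schemes with slice numbers $H=\{h_1,h_2,\dots\}$. Their fused scheme cuts the response at every boundary used by any of them, and has $h\le\sum_jh_j$ slices. Let $f_y$ be the fraction of observations in slice $y$. Let $\hat\Delta_y$ and $\hat\Sigma$ be the intraslice and overall sample covariance matrices of $X$, with the sample sizes as divisors. LAD maximizes

$$\log|B^T\hat\Sigma B|-\sum_{y=1}^hf_y\log|B^T\hat\Delta_yB|. \tag{2.1}$$

If $h\ge n/p$, some $\hat\Delta_y$ is singular and (2.1) is unbounded. Adding the objectives of separate schemes does not help if one of them has this many slices.

### 2.2 The Adjusted Objective

For $x\ge0$, define

$$t(x)=\tfrac12\big(\sqrt{x^2+4x}-x\big),\qquad \phi(x)=t(x)-\log\{1-t(x)\}.$$

Then $\phi(x)=\inf_{t>0}\{\log(1+x/t)+t\}$. This function behaves like $2\sqrt x$ near zero and like $1+\log x$ near infinity. With $\tau_n=1-p/n$, the adjusted objective is

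$$L_n(B)=\tau_n\,\mathrm{tr}\,\phi\big(B^T\hat\Sigma B/\tau_n\big)-\sum_{y=1}^hf_y\,\mathrm{tr}\,\phi\big(B^T\hat\Delta_yB\big). \tag{2.2}$$

Fix a working dimension $k$ and a bound $b>0$. The adjusted LAD estimator (ALAD) is $\mathrm{span}(\hat B)$, where

$$\hat B\in\arg\max\{L_n(B):B\in\mathbb R^{p\times k},\ B^T\hat\Sigma B\le bI\}.$$

Unlike (2.1), the objective depends on the scale of $B$, which is fitted together with its span. No intraslice covariance matrix needs to be invertible.

Let $\mathcal X\subset\mathbb R^n$ be the column space of the centered predictor matrix. An estimator is *equivariant* if the span of its centered fitted reductions depends on the predictors only through $\mathcal X$. This is equivariance under nonsingular affine transformations of $X$. We break ties in ALAD by a measurable rule that uses only $\mathcal X$ and the slice labels.

The form of (2.2) was suggested by Thouless–Anderson–Palmer approximations to an integrated likelihood (Opper and Winther 2005; Fan, Mei, and Montanari 2021). Such approximations have been used to learn nuisance parameters (Fletcher et al. 2017) and to derive spectral methods for a known link (Maillard et al. 2022). Our proofs do not rely on them.

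## 3. ASYMPTOTIC PROPERTIES

### 3.1 Setting

The data are a simple random sample. Let $S=\beta^T\{X-\mathrm E(X)\}\in\mathbb R^d$ be the sufficient predictors, scaled so that $\mathrm{var}(S)=I$.

*Condition 1.* The law of $(S,Y)$ is fixed. The vector $X$ is a nonsingular affine transformation of $(S,W)$, where $W\sim N(0,I_{p-d})$ is independent of $(S,Y)$.

*Condition 2.* $p/n\to\gamma\in(0,1)$. The slices are determined by the responses, and $h/n\to0$.

*Condition 3.* There is a function $\tilde Y$ of $Y$ such that $V=\mathrm{var}(S|\tilde Y)>0$ almost surely and the following holds. The distribution that puts mass $f_y$ on the sample mean and covariance of $S$ in slice $y$ converges weakly, in probability, to the law of $(\mathrm E(S|\tilde Y),V)$.

Condition 1 covers normal predictors with any link, and also the conditionally normal model behind LAD.

Suppose that $Y$ has a continuous distribution and $\mathrm{var}(S|Y)>0$. If $H$ is fixed, Condition 3 holds with $\tilde Y$ the population slice label. If $\max_jh_j\to\infty$ and $\sum_jh_j=o(n)$, it holds with $\tilde Y=Y$; see Section A.1. No smoothness of the link is needed.

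We measure accuracy by the $d\times d$ matrix

$$R(B)=\mathrm{cov}(S,B^TX)\,\mathrm{var}(B^TX)^+\,\mathrm{cov}(B^TX,S),$$

computed for a new observation with $B$ held fixed. Its eigenvalues are the squared canonical correlations between the true and estimated reductions.

### 3.2 Accuracy of ALAD

Put $\tau=1-\gamma$. For $d\times d$ matrices $\Lambda\ge0$, consider

$$\Phi(\Lambda)=\tau\log|I+\Lambda/\tau|-\mathrm E\log|I+\Lambda V|$$

and its stationarity equation

$$\mathrm E(V^{-1}+\Lambda)^{-1}=(I+\Lambda/\tau)^{-1}. \tag{3.1}$$

**Proposition 1.** If $V>0$ almost surely, (3.1) has a largest solution $\Lambda_*\ge0$, which is the unique maximizer of $\Phi$. If $\tilde Y$ is replaced by a finer function of $Y$ that still has $V>0$, then $\Lambda_*$ does not decrease.

Write $R_*=\Lambda_*(I+\Lambda_*)^{-1}$.

**Theorem 1.** Assume Conditions 1–3. Fix $k\ge d$ and $b>0$ with $\Lambda_*\le bI$. Then $L_n(\hat B)\to\Phi(\Lambda_*)$ in probability, and

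$$R(\hat B)\ge R_*-o_p(1).$$

Neither $k$ nor $b$ enters the limit. The slicing scheme enters only through $V$, so there is no cost for the number of slices. The values of $V$ need not commute.

Two cases with $d=1$ are explicit. If $V\equiv v$, then $\Lambda_*=\tau(1-v)/(\gamma v)$. If $\mathrm E(S|\tilde Y)=0$, so that the slice means carry no signal, then $R_*>0$ exactly when $\gamma<1-1/\mathrm E(V^2)$.

### 3.3 Optimality and the Effect of Fusing

The competitors in the next theorem may be randomized and may be designed with full knowledge of the law of $(S,Y)$.

**Theorem 2.** Assume Conditions 1 and 2, with a fixed finite partition of the response into slices of positive probability. Let $\tilde Y$ be the slice label, and suppose $V>0$. Let $\tilde B$ be an equivariant estimator with a bounded number of columns. Suppose either that

(a) $S$ is normal within each slice, and $\tilde B$ uses the responses only through their slice labels; or that

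(b) $S$ has a density and finite fourth moments, and $\tilde B$ uses the data only through the slice sizes, means and covariance matrices.

Then $R(\tilde B)\le R_*+o_p(1)$.

Part (a) makes ALAD optimal among all equivariant estimators in the LAD model. Part (b) covers SIR, SAVE, DR, LAD and their fused versions, whenever they are defined. It also covers equivariant spectral estimators whose scalar or matrix weights are constant on slices.

**Corollary 1.** Assume Condition 1 and $p/n\to\gamma\in(0,1)$. Suppose that $Y$ has a continuous distribution, $\mathrm{var}(S|Y)>0$ almost surely, and $S$ has a density and finite fourth moments. Compute ALAD from any fusion with $\max_jh_j\to\infty$ and $\sum_jh_j=o(n)$, with $k$ and $b$ as in Theorem 1. Then

$$R(\hat B)\ge R(\tilde B)-o_p(1)$$

for every fixed slicing scheme and every estimator $\tilde B$ in Theorem 2(b).

## 4. WHY THE ADJUSTMENT WORKS

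We first describe how far a reduction can overfit. Let $(Y,S,Z)$ be Euclidean random vectors, with $S$ and $Z$ centered and square integrable and $\mathrm{var}(S)=I$. Put

$$C=\mathrm{var}(Z),\quad C_Y=\mathrm{var}(Z|Y),\quad M=\mathrm{cov}(Z,S),\quad K=C-MM^T,$$

$$O(Z)=M^TC^+M,\qquad L(Z)=\tau\,\mathrm{tr}\,\phi(C/\tau)-\mathrm E\,\mathrm{tr}\,\phi(C_Y).$$

Let $K_Y$ be the residual covariance matrix in the linear regression of $Z$ on $S$ given $Y$.

Call $Z$ *$\tau$-admissible* if, on an extension of the probability space, there is a vector $g$ with

$$\mathrm E(g|Y)=0,\qquad \mathrm{cov}(g,S|Y)=0,\qquad \mathrm{var}(g|Y)=\mathrm{cov}(Z,g)=\tau K. \tag{4.1}$$

In words, a fraction $\tau$ of the noise in $Z$ behaves like noise in new data. Linear images of an admissible vector are admissible. A $\tau$-admissible vector is also $\tau'$-admissible for $\tau'<\tau$: use $(\tau'/\tau)g$ plus independent noise.

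Let $s$ be $S$ standardized in the sample.

**Lemma 1.** Assume Conditions 1 and 2, and fix $k$ and $0<\tau'<\tau$. With probability tending to one, the following holds for all $B\in\mathbb R^{p\times k}$ at once. Under the empirical distribution, $B^T(X-\bar X)$ is $\tau'$-admissible relative to the slice label and $s$.

Lemma 1 is related to the Wasserstein bounds of Montanari and Zhou (2022), whose constant is exact for one-dimensional projections. The main step is the following inequality, which involves no sampling.

**Theorem 3.** Suppose $V=\mathrm{var}(S|Y)>0$ almost surely. Every $\tau$-admissible $Z$, of any dimension, satisfies $L(Z)\le\Phi(\Lambda_*)$. If equality holds, then $O(Z)\ge\Lambda_*(\Lambda_*+\tau I)^{-1}$.

Thus overfitting cannot raise the adjusted objective above $\Phi(\Lambda_*)$ in the limit. A reduction that reaches this value must be correlated with $S$ to the stated extent.

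## 5. DISCUSSION

Under Conditions 1–3, the adjustment removes the asymptotic conflict between fine slicing and overfitting for second-order inverse regression. Relative to the competitors in Theorem 2, nothing is lost by not knowing the link.

The results have limits. They concern the global maximizer of a difference of convex functions. We have not shown that it can be found in polynomial time, and we report no numerical study. The proofs use normality of $W$. When $S$ is not normal within slices, methods that use higher moments may exceed $R_*$. Finally, Theorem 2 says nothing about methods that exploit sparsity or other prior information about $\beta$, since these are not equivariant.

## APPENDIX: PROOFS

### A.1 Preliminaries and Proof of Proposition 1

With $t=t(x)$, we have $x=t^2/(1-t)$ and $\phi'(x)=(1-t)/t$. The function $\phi(x)-\log(1+x)$ is bounded. The map $\sigma\mapsto\phi(\sigma^2)$ is 2-Lipschitz, so $L$ is Lipschitz in $Z$ for the $L^2$ norm.

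If $C,T\ge0$ and $\mathrm{span}(C)\subseteq\mathrm{span}(T)$, then

$$\mathrm{tr}\,\phi(C)\le\log|I+T^+C|+\mathrm{tr}\,T,\quad\text{with equality at }T=t(C). \tag{A.1}$$

Indeed, for positive definite matrices, $\log|I+T^{-1}C|=\int_0^1\mathrm{tr}\{C(T+uC)^{-1}\}\,du$ is convex in $T$, and $t(C)$ is a stationary point of the right side. The general case follows by restriction to $\mathrm{span}(T)$ and continuity.

*Condition 3 for quantile slices.* For fixed $H$, use the law of large numbers. In the growing case, write a coordinate of $(S,SS^T)$ as a sum of three terms: a continuous function on $[0,1]$ of the quantile level of $Y$, a bounded variable with conditional mean zero given $Y$, and a remainder with small $L^1$ norm. Slice averaging changes the first term by $o_p(1)$. The slice averages of the second have mean square $O(h/n)$. Averaging does not increase the empirical $L^1$ norm of the third.

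*Proof of Proposition 1.* Put

$$e(\Lambda)=\mathrm E(V^{-1}+\Lambda)^{-1}\le I,\qquad F(\Lambda)=\tau\{e(\Lambda)^{-1}-I\}.$$

The solutions of (3.1) are the fixed points of $F$. The map $F$ is nonnegative, increasing and concave, because

$$x^Te(\Lambda)^{-1}x=\min\big\{\mathrm E\,\xi^T(V^{-1}+\Lambda)\xi:\ \mathrm E\xi=x\big\}.$$

As $\lambda\to\infty$, $\lambda e(\lambda I)\to I$. Hence $F(\lambda I)<\lambda I$ for all $\lambda\ge\lambda_0$, and any $\Lambda\le F(\Lambda)$ satisfies $\Lambda<\lambda_0I$. The iterates of $F$ from $\lambda_0I$ therefore decrease to a fixed point $\Lambda_*$ that dominates every such $\Lambda$.

The map $V\mapsto(V^{-1}+\Lambda)^{-1}$ is increasing and concave. Refinement therefore increases $F$, and so increases $\Lambda_*$.

Choose $\epsilon>0$ with $\Pr(V\ge\epsilon I)>\tau$. This shows that $\Phi(\Lambda)\to-\infty$ as $\|\Lambda\|\to\infty$. At a maximizer $\Lambda$, the gradient $D=(I+\Lambda/\tau)^{-1}-e(\Lambda)$ satisfies $D\le0$ and $D\Lambda=0$. Since $e\le I$, we also have $a^TDa\ge0$ for $a\in\ker\Lambda$. Thus $D=0$ and $\Lambda\le\Lambda_*$.

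On the segment from $\Lambda$ to $\Lambda_*$, concavity of $F$ makes the gradient nonnegative definite. So $\Phi$ is nondecreasing on the segment, and hence constant. If $\Lambda\ne\Lambda_*$, analyticity makes $\Phi$ constant on the whole ray, a contradiction. ∎

### A.2 Proof of Theorem 3

**Lemma A.1.** Let $V>0$ almost surely. Suppose $Z$ maximizes $L$ among $\tau$-admissible vectors of dimension at most $k$, including those on extensions of the probability space. Then, for some $\Lambda\ge0$,

$$L(Z)=\Phi(\Lambda),\qquad O(Z)\ge\Lambda(\Lambda+\tau I)^{-1}.$$

*Proof.* Replace $Z$ by a linear image of smallest dimension that has the same value of $L$. This cannot increase $O(Z)$. If the dimension is zero, take $\Lambda=0$. Otherwise $C>0$. Below, a vector is said to lie in a space if all its coordinates do.

*Step 1: a linear space of admissible vectors.* Adjoin an independent sequence of standard normal variables, and work in the separable $L^2$ space of all the variables. Let $\mathcal G$ be the closed span of that sequence and the coordinates of $g$. Given $Y$, elements of $\mathcal G$ have mean zero, are uncorrelated with $S$, and have covariances that do not depend on $Y$.

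Let $\mathcal O$ be the orthogonal complement of $1$, $S$ and $\mathcal G$. The vector $Z-MS-g$ lies in $\mathcal O$ and has variance $\gamma K$. Both $\mathcal O$ and $\mathcal G$ are infinite dimensional, so there is a unitary map $\iota:\mathcal O\to\mathcal G$ that sends $(Z-MS-g)/\sqrt\gamma$ to $g/\sqrt\tau$. Define

$$\mathcal A=\{\sqrt\gamma\,u+\sqrt\tau\,\iota u:u\in\mathcal O\},\qquad \mathcal B=\{\sqrt\tau\,u-\sqrt\gamma\,\iota u:u\in\mathcal O\}.$$

These are orthogonal complements in $\mathcal O\oplus\mathcal G$. The space $\mathcal V=\mathrm{span}(S)\oplus\mathcal A$ contains $Z$. Every vector in $\mathcal V$ is admissible, with its projection on $\mathcal G$ serving as $g$.

We use two further facts, both immediate from the definitions. If $w$ lies in $\mathcal A$, then $w-P_{\mathcal G}w/\tau$ lies in $\mathcal B$ and has variance $(\gamma/\tau)\mathrm{var}(w)$. If $U$ lies in $\mathcal B$, then $\mathrm{var}(P_{\mathcal G}U)=\gamma\,\mathrm{var}(U)$.

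*Step 2: stationarity.* Put $Q=t(C/\tau)$. Then $0<Q<I$ and $C=\tau Q^2(I-Q)^{-1}$. Write

$$L(Z)=\{\tau\,\mathrm{tr}\,\phi(C/\tau)+\mathrm E\|Z\|^2\}-J(Z),\qquad J(Z)=\mathrm E\,\mathrm{tr}\,\phi(C_Y)+\mathrm E\|Z\|^2.$$

The term in braces has gradient $2Q^{-1}Z$.

The even function $\phi(\sigma^2)+\sigma^2$ is strictly convex. For $\rho\ge0$, the maximizer of $2\sigma\rho-\phi(\sigma^2)-\sigma^2$ is $(\rho-1/\rho)_+$. Apply the convex analysis of singular values (Lewis 1995) conditionally on $Y$. It shows that $J$ is convex, and that $2r$ is a subgradient at $Z$ exactly when

$$Z=\mathrm E(r|Y)+T\{r-\mathrm E(r|Y)\},\qquad T=(I-\Gamma^{-1})_+,\quad \Gamma=\mathrm{var}(r|Y). \tag{A.2}$$

Here $T$ is zero on $\ker\Gamma$. The function $J$ is continuous and $Z$ maximizes $L$ on $\mathcal V$. The Hahn–Banach theorem therefore gives such an $r$ with

$$P_{\mathcal V}r=Q^{-1}Z. \tag{A.3}$$

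By (A.2), $\mathrm Er=0$.

*Step 3: moments of $T$.* Let $\Pi$ be the projection onto $\mathrm{span}(T)$. From (A.2), $C_Y=T^2(I-T)^{-1}$ and $\mathrm{cov}(Z,r-Z)=\mathrm ET$. With (A.3), this gives

$$\mathrm ET=C(Q^{-1}-I)=\ta Q. \tag{A.4}$$

That is, $\mathrm ET=\tau Q$. Put $T_1=T+C_Y=T(I-T)^{-1}$. Then $\mathrm ET_1\le\tau Q+C=\tau Q(I-Q)^{-1}$. Expanding with $T-Q=(I-Q)-(I-T)$ yields

$$\tau Q^2-\mathrm ET^2\ \ge\ \mathrm E\{(T-Q)T_1(T-Q)\}\ \ge\ 0. \tag{A.5}$$

Expanding $\mathrm E\{(\Pi-TQ^{-1})^T(\Pi-TQ^{-1})\}\ge0$ now gives

$$\mathrm E\Pi\ge\tau I. \tag{A.6}$$

Since $T=t(C_Y)$,$$L(Z)=\tau\log|I+(\mathrm ET)^{-1}C|-\mathrm E\log|I+T^+C_Y|=\mathrm E\log|I-T|-\tau\log|I-Q|. \tag{A.7}$$

*Step 4: the noise in $r$ is homoscedastic.* Write $Q^{-1}Z=GS+w$ with $w$ in $\mathcal A$, and set

$$\nu=P_{\mathcal G}w/\tau,\qquad U=r-GS-\nu.$$

By (A.3) and Step 1, $U=(r-Q^{-1}Z)+(w-\nu)$ lies in $\mathcal B$. We show that $U=0$.

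Project (A.2) on $\mathcal G$. Both $Z$ and $T\nu$ have projection $\tau Q\nu$, so $P_{\mathcal G}(TU)=0$. With $\bar U=P_{\mathcal G}U$, and norms taken in $L^2$,

$$\|\bar U\|^2=\langle(I-TQ^{-1})\bar U,\,U\rangle\le\sqrt\gamma\,\|\bar U\|\,\|U\|=\|\bar U\|^2.$$

The inequality uses (A.4), (A.5) and the constancy of $\mathrm{var}(\bar U|Y)$. So equality holds throughout.

Let $\mathcal R$ be the span of $\mathrm{var}(U)$. Equality in (A.5) on $Q^{-1}\mathcal R$ gives, almost surely,

$$TQ^{-1}a=\Pi a\quad\text{for all }a\in\mathcal R. \tag{A.8}$$

Equality in the Cauchy–Schwarz inequality then gives $(I-\Pi)\bar U=\gamma U$. Hence $\Pi\mathcal R\subseteq\mathcal R$. By (A.4) and (A.8), $\mathrm E\Pi=\tau I$ on $\mathcal R$.

We show that the coordinates in $\mathcal R$ can be discarded. Let subscript 2 denote the block for $\mathcal R^\perp$, and let $N>I$ be the block of $Q^{-1}$ for $\mathcal R$. Since $Q^{-1}TQ^{-1}$ is symmetric, (A.8) shows that $N$ commutes with $\Pi$ on $\mathcal R$.

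On $\mathrm{span}(T)$ we have $T_1^{-1}=T^{-1}-I$. By (A.8), the block of $T^{-1}$ for $\Pi\mathcal R$ is the restriction of $N$. The Schur determinant formula gives

$$\log|I+T^+C_Y|=\log|I+T_2^+C_{Y,2}|-\mathrm{tr}_{\mathcal R}\{\Pi\log(I-N^{-1})\}.$$

Similarly, $(\mathrm ET)^{-1}=Q^{-1}/\tau$ and $(\mathrm ET+C)^{-1}=(Q^{-1}-I)/\tau$ give

$$\log|I+(\mathrm ET)^{-1}C|=\log|I+(\mathrm ET_2)^{-1}C_2|-\log|I-N^{-1}|.$$

The two extra terms cancel in (A.7).

By simultaneous diagonalization, choose a nonsingular $A$ with $A(\mathrm ET_2)A^T/\tau=t(AC_2A^T/\tau)$. Apply (A.1) with equality to the first term of $L(AZ_2)$, and with the matrix $AT_2A^T$ to the second. This gives $L(AZ_2)\ge L(Z)$. Our choice of dimension forces $\mathcal R=\{0\}$.

*Step 5: calibration.* We now have $r=GS+\nu$ and $\Gamma=GVG^T+\Xi$, where $\Xi=\mathrm{var}(\nu)$. Put $\Omega=I-\Xi$. Computing $\mathrm{var}(Q^{-1}Z)$ in two ways gives

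$$GG^T=\tau Q(I-Q)^{-1}+\tau\Omega. \tag{A.9}$$

By Step 1, $\mathrm{var}(r)=\tau(I-Q)^{-1}+\gamma\Xi$. On the other hand, $\Gamma=I+T+C_Y-(I-\Gamma)_+$ and $\mathrm E(r|Y)=\mathrm E(Z|Y)$, so

$$\mathrm{var}(r)=I+\tau Q+C-\mathrm E(I-\Gamma)_+.$$

Comparing the two expressions,

$$\gamma\Omega=\mathrm E(I-\Gamma)_+=\mathrm E\{(I-\Pi)(\Omega-GVG^T)(I-\Pi)\}.$$

Thus $\Omega\ge0$, and (A.9) shows that $G$ has full row rank. Taking traces and using (A.6), we find $\mathrm E\,\mathrm{tr}\{(I-\Pi)GVG^T\}\le0$. Since $V>0$, it follows that $\Pi=I$ and $\Omega=0$.

Consequently $(I-T)^{-1}=I+GVG^T$ and $(I-Q)^{-1}=I+GG^T/\tau$. With $\Lambda=G^TG$, (A.7) becomes $L(Z)=\Phi(\Lambda)$, and

$$O(Z)=G^T(GG^T+\tau I)^{-1}G=\Lambda(\Lambda+\tau I)^{-1}.\qquad∎$$

*Proof of Theorem 3.* Fix $k$. First let $Y$ take finitely many values, with probabilities $f_y>0$. Exclude the finitely many $\tau$ for which $\sum_yf_y\varrho_y=\tau j$ with integers $0\le\varrho_y\le k$ and $1\le j\le k$. We show that $L$ has a maximizer among admissible triples with the given conditional moments of $S$.

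Both $L$ and (4.1) depend only on finitely many first and second conditional moments. The constraints on these moments are closed, and any solution is realized by a conditionally normal law. It suffices to show that $L\to-\infty$ as $\|C\|\to\infty$.

For an admissible $j$-vector with $C>0$, we claim that

$$\mathrm E\,\mathrm{rank}(C_Y)>\tau j. \tag{A.10}$$

Transform the vector so that $K$ is a projection. By (4.1) and $\mathrm EK_Y\le K$,

$$\tau\,\mathrm{tr}K\le\sqrt\tau\,\mathrm E\,\mathrm{tr}K_Y^{1/2}\le\{\tau\,\mathrm E\,\mathrm{rank}(K_Y)\,\mathrm{tr}K\}^{1/2}.$$

So $\mathrm E\,\mathrm{rank}(K_Y)\ge\tau\,\mathrm{rank}(K)$. The spaces $\ker C_Y$ and $\ker K$ lie in $\ker K_Y$, and they meet only at zero because $V>0$. Hence $\mathrm{rank}(C_Y)\ge\mathrm{rank}(K_Y)+\dim\ker K$. This proves (A.10), since equality has been excluded.

Now let $\|C\|\to\infty$ along a sequence. After rotating and passing to a subsequence, $C$ is diagonal, its first entries $c_1\ge\dots\ge c_l$ diverge, and the others are bounded. Deleting the other coordinates changes $L$ by $O(1)$. We may assume that the moments of $C^{-1/2}Z$ converge to those of an admissible vector.

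Let $\varrho_{yj}$ be the rank of the leading $j\times j$ block of the limiting covariance in slice $y$. The indices at which this rank increases form a positive principal minor. So $|I+C_y|$ is at least a constant times the product of the corresponding $c_j$. With $c_{l+1}=1$,

$$L(Z)\le\sum_{j=1}^l\Big(\tau j-\sum_yf_y\varrho_{yj}\Big)\log\frac{c_j}{c_{j+1}}+O(1).$$

This tends to $-\infty$ by (A.10). A maximizer exists, and Lemma A.1 gives $L(Z)\le\max\Phi$.

For general $Y$, take increasing finite partitions that generate it, and values $\tau^{(j)}\uparrow\tau$ that are not excluded for them. Coarsening $Y$ or decreasing $\tau$ preserves admissibility and does not increase $\Phi$. The corresponding values of $L(Z)$ converge by martingale convergence. Thus $L(Z)\le\Phi(\Lambda_*)$.

If equality holds, $Z$ is a maximizer. Lemma A.1 and the uniqueness in Proposition 1 finish the proof. ∎

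### A.3 Proof of Lemma 1

Condition on all $(S_i,Y_i)$. Then $\mathcal X=\mathrm{span}(s)\oplus\mathcal W$, where $\mathcal W$ is a uniformly distributed $(p-d)$-dimensional subspace of $\{1,s\}^\perp$. We may write $\mathcal W=\ker(N)\cap\{1,s\}^\perp$, where $N$ is $m\times n$ with independent $N(0,1/n)$ entries and $m=n-p-1$.

We use Theorem 2.10 of Bandeira, Boedihardjo, and van Handel (2023) in the following form. Let $A=A_0+\sum_j\xi_jA_j$ be $q\times q$, with fixed symmetric coefficients and independent standard normal $\xi_j$. Obtain $A_{\rm free}$ by replacing the $\xi_j$ with free standard semicircular elements. Put $\sigma^2=\|\sum_jA_j^2\|$ and $v^2=\|\mathrm{var}(\mathrm{vec}\,A)\|$. With probability at least $1-e^{-x^2}$, every eigenvalue of $A$ is within

$$c_0\{\sqrt{v\sigma}\,(\log q)^{3/4}+vx\}$$

of the spectrum of $A_{\rm free}$, where $c_0$ is universal.

*Step 1: fixed weights.* Fix $\epsilon>0$ and $\kappa<\infty$. Take $k\times k$ matrices $0<T_i\le\kappa I$ with $n^{-1}\sum_iT_i\le I$. We claim that, with probability $1-O(e^{-cn})$ uniformly in the weights,

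$$\sum_iw_i^TT_i^{-1}w_i\ge\frac{m/n}{1+2\epsilon}\sum_i\|w_i\|^2 \tag{A.11}$$

for every $n\times k$ matrix $w$ with $Nw=0$. Here $w_i$ is its $i$th row.

Define $(\mathbf Nx)_j=\sum_iN_{ji}T_i^{1/2}x_i$ and $\mathbf T=\mathrm{diag}(T_i)$. Write each semicircular element as a creation operator plus its adjoint. The creation part of $\mathbf N_{\rm free}$ has Gram operator $(m/n)\mathbf T$, and the other part has norm at most one. Hence

$$\|\mathbf N_{\rm free}x\|\ge\{(m/n)\langle x,\mathbf Tx\rangle\}^{1/2}-\|x\|.$$

Put $D=(1+\epsilon)I-(m/n)\mathbf T$ and $a=1+1/\epsilon$. Then $D+a\mathbf N_{\rm free}^*\mathbf N_{\rm free}\ge0$. For $u\in[\epsilon,\kappa+1]$, the free version of

$$\begin{pmatrix}D+uI&\mathbf N^T\\ \mathbf N&-I/a\end{pmatrix}$$

therefore has a uniformly bounded inverse.

For this matrix $\sigma=O(1)$ and $v=O(n^{-1/2})$. Apply the cited theorem on a fine finite grid of $u$, with $x$ a small multiple of $\sqrt n$. With the stated probability, the random matrix is invertible for all such $u$. Thus $D+a\mathbf N^T\mathbf N$ has no eigenvalue in $[-\kappa-1,-\epsilon]$. It is at least $-\kappa I$, so it exceeds $-\epsilon I$. Taking $x_i=T_i^{-1/2}w_i$ proves (A.11).

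*Step 2: all slice weights at once.* Rotate coordinates within each slice so that $1$ and $s$ occupy at most $d+1$ of them. This preserves the law of $N$. Give these $o(n)$ coordinates the weight $\kappa I$.

Given any positive definite slice weights $T_y$ with mean $I$, cap their eigenvalues at $\kappa$. Then round them upward, by at most $\epsilon I$, to a fixed finite set. The new inverses are at most $T_y^{-1}+I/\kappa$, and the new mean is at most $(1+2\epsilon)I$.

There are only $e^{O(h)}=e^{o(n)}$ rounded systems, so (A.11) applies to all of them after rescaling. Take $\epsilon$ small and $\kappa$ large, and undo the normalization of the mean. With probability tending to one,

$$\mathrm E\,\mathrm{tr}(K_YT_Y^{-1})\ge\tau'\,\mathrm{tr}\{K(\mathrm ET_Y)^{-1}\} \tag{A.12}$$

for all reductions and all positive definite slice weights. The expectations here are empirical.

*Step 3: construction of $g$.* By a linear transformation we may take $K=I$. For a square matrix $A$, apply (A.12) to $A^TZ$ with $T_y=(A^TK_yA+\delta I)^{1/2}$. Use the Cauchy–Schwarz inequality and let $\delta\to0$ to obtain

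$$\mathrm E\,\mathrm{tr}(A^TK_YA)^{1/2}\ge\sqrt{\tau'}\,\mathrm{tr}A.$$

The left side is the support function of the compact convex set $\{\mathrm EJ_Y:J_yJ_y^T\le K_y\}$. So there are such $J_y$ with $\mathrm EJ_Y=\sqrt{\tau'}I$.

Let $\varepsilon$ be the intraslice residual of $Z$ on $s$. Let $\xi$ be conditionally independent, centered noise with variance $I-J_Y^TK_Y^+J_Y$. Then $g=\sqrt{\tau'}(J_Y^TK_Y^+\varepsilon+\xi)$ satisfies (4.1). ∎

### A.4 Two Further Lemmas

**Lemma A.2.** Under the conditions of Theorem 1, $L_n(\hat B)\ge\Phi(\Lambda_*)-o_p(1)$.

*Proof.* If $\Lambda_*=0$, take $B=0$. Otherwise write $\Lambda_*=G^TG$ with $G$ of full row rank. Let $\mu=\mathrm E(S|\tilde Y)$, let $\nu$ be an independent standard normal vector, and set

$$T=I-(I+GVG^T)^{-1},\qquad Q=GG^T(GG^T+\tau I)^{-1},$$

$$Z_*=G\mu+T\{G(S-\mu)+\nu\}.$$

Equation (3.1) gives $\mathrm ET=\tau Q$, $\mathrm{cov}(Z_*,S)=QG$ and $\mathrm{var}(Z_*)=QGG^T<bI$. As in (A.7), $L(Z_*)=\Phi(\Lambda_*)$.

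Put $D=(Q^{-1}T-\tau I)/\sqrt{\tau\gamma}$, and define $v_0$ by

$$Q^{-1}Z_*=GS+\sqrt{\tau\gamma}\,(v_0+D\nu)+\tau\nu. \tag{A.13}$$

Then $D$ is bounded with mean zero. The vector $v_0$ is a centered function of $(S,\tilde Y)$ and is uncorrelated with $S$. With $\mathcal D(\Omega)=\mathrm E(D\Omega D^T)$, taking variances in (A.13) gives $\mathrm{var}(v_0)=I-\mathcal D(I)$.

This matrix is positive definite. Indeed, $a^Tv_0=0$ and $V>0$ imply $a^TQ^{-1}T=a^T$, and averaging gives $a=0$. Hence $\mathcal D^j(I)\to0$.

We now imitate (A.13) in the sample. Regard vectors as functions of the observation index, with the empirical norm. Compute $v_0$ and $D$ from $s$ and its sample slice moments. Their empirical moments converge by Condition 3. Uniform integrability holds because the total second moment of $s$ equals that of the limit.

We use the conditioning argument familiar from message passing (Rangan, Schniter, and Fletcher 2019). Suppose $P_{\mathcal W}$ has been revealed on an invariant subspace of bounded dimension that contains $1$ and $s$. On its complement, $P_{\mathcal W}$ is conditionally a uniform random projection of relative rank $\gamma+o(1)$. Let $v_j$ be known, asymptotically orthogonal to the revealed subspace, and of limiting variance $\Sigma_j$. Rotation invariance gives

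$$P_{\mathcal W}v_j=\gamma v_j+\sqrt{\tau\gamma}\,\nu_j+o_p(1),$$

where the rows of $\nu_j$ are independent $N(0,\Sigma_j)$ vectors, independent of the past. Null directions of $\Sigma_j$ can be deleted beforehand at a cost of $o_p(1)$.

Add $v_j$ and $P_{\mathcal W}v_j$ to the revealed subspace, and put $v_{j+1}=D\nu_j$. Since $D$ is bounded with limiting mean zero, $v_{j+1}$ is asymptotically orthogonal to the enlarged subspace. Its limiting variance is $\mathcal D(\Sigma_j)$. Thus $\Sigma_j=\mathcal D^j(I)-\mathcal D^{j+1}(I)$.

For fixed $l$, put $\bar\nu=\sum_{j\le l}\nu_j$. The following vector has its coordinates in $\mathcal X$:

$$Q\Big(Gs+\sqrt{\tau/\gamma}\sum_{j\le l}P_{\mathcal W}v_j\Big)=Q\big\{Gs+\sqrt{\tau\gamma}\,(v_0+D\bar\nu-v_{l+1})+\tau\bar\nu\big\}+o_p(1).$$

Complete $\bar\nu$ to a standard normal vector by adding independent noise of variance $\mathcal D^{l+1}(I)$. For large $l$, the displayed vector is then arbitrarily close to the sample version of $Z_*$.

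Since $h=o(n)$, the intraslice sample moments that involve this normal vector differ from their conditional expectations by $o_p(1)$, on average over slices. So the sample version of $Z_*$ has objective $\Phi(\Lambda_*)+o_p(1)$. The Lipschitz property of $L$ completes the proof. ∎

**Lemma A.3.** Assume Conditions 1 and 2. Let $\tilde B$ be equivariant with a bounded number of columns, and let $O_n$ be the empirical value of $O$ for its fitted reduction. Then

$$R(\tilde B)=\tau O_n(I-\gamma O_n)^{-1}+o_p(1).$$

*Proof.* By equivariance take $X=(S,W)$. Choose a basis of the fitted reductions with $C=I$, depending on the predictors only through $\mathcal X$. Write it as $Ms+w$, and let $B_1$ and $B_2$ be its coefficients on $S$ and $W$.

The residual matrix of $W$ on $(1,s)$ equals $U\Psi$, where $U$ is an orthonormal basis of $\mathcal W$. Here $\Psi\Psi^T$ is a standard $(p-d)$-dimensional Wishart matrix with $n-d-1$ degrees of freedom, independent of $\mathcal W$. Therefore

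$$B_2^TB_2=w^TU(\Psi\Psi^T)^{-1}U^Tw=K/\tau+o_p(1).$$

The coefficients of $W$ on $s$ are independent of these residuals, so $B_1^T=M+o_p(1)$. Thus $R(\tilde B)=M^T(MM^T+K/\tau)^{-1}M+o_p(1)$. Substitute $K=I-MM^T$ and $O_n=M^TM$. ∎

The map $O\mapsto\tau O(I-\gamma O)^{-1}$ is increasing in the Loewner order. It sends $O_*=\Lambda_*(\Lambda_*+\tau I)^{-1}$ to $R_*$.

### A.5 Proof of Theorem 1

Let $Z_n=\hat B^T(X-\bar X)$. Every subsequence has a further subsequence along which three statements hold almost surely: the convergence in Condition 3, the bound of Lemma A.2, and admissibility of $Z_n$ with constants tending to $\tau$. Fix such an outcome.

Consider the distribution, with weights $f_y$, of the vector of slice means and covariances of $(s,Z_n,g_n)$. It is tight because $\mathrm{var}(Z_n)\le bI$. Pass to any subsequence on which it converges and on which $\mathrm{var}(Z_n)$ and $O(Z_n)$ converge. Let $Y'$ have the limiting distribution. Given $Y'$, let $(S,Z,g)$ be normal with the moments listed in $Y'$.

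The slice second moments of $s$ and $g_n$ are uniformly integrable. Hence the mean of $Z_n$ and its covariances with $s$ and $g_n$ converge to those of $Z$. The averages of $\mathrm{tr}\,\phi(C_y)$ also converge, because $\phi$ is sublinear.

Only the variance can drop in the limit. Restore it by adding an independent centered normal vector to $Z$, and append that vector to $Y'$. This changes neither the conditional covariances nor the covariances of $Z$ with $S$ and $g$.

The resulting $Z$ is $\tau$-admissible, $\mathrm{var}(S|Y')$ has the law of $V$, and

$$L(Z)=\lim L_n(\hat B)\ge\Phi(\Lambda_*).$$

Theorem 3 gives equality, and $O(Z)\ge O_*$. Since $a^TOa=\sup_x(2x^TMa-x^TCx)$ is lower semicontinuous in $(M,C)$, we have $\lim O(Z_n)\ge O_*$. Lemma A.3 completes the proof. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

*Part (a).* Condition on the slice labels and on any randomization. Inner products are empirical. Let $\mu_y$ and $V_y$ be the population slice moments of $S$, and put

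$$a_i=V_{y_i}^{-1}(S_i-\mu_{y_i})-\tau S_i.$$

*Step 1: a score identity.* Let $\mathbf S$ be the $n\times d$ matrix of the $S_i$, and let $\hat\Sigma_S$ be its sample covariance. Given $\mathbf S$, the space $\mathcal X$ is uniform among $p$-dimensional subspaces of $1^\perp$ that contain its centered columns.

By the Blaschke–Petkantschin formula (Schneider and Weil 2008, sec. 7.2), the conditional density of $\mathbf S$ given $\mathcal X$, on $\{\mathrm{span}(1)\oplus\mathcal X\}^d$, is proportional to

$$|\hat\Sigma_S|^{(n-p-1)/2}\exp\Big\{-\tfrac12\sum_i(S_i-\mu_{y_i})^TV_{y_i}^{-1}(S_i-\mu_{y_i})\Big\}.$$

Let $u\in\mathcal X^d$ be determined by $\mathcal X$, with $\|u\|\le1$. Differentiate the log density $\ell$ in the direction $u$. Integration by parts gives $\mathrm E(\ell')^2=-\mathrm E\ell''=O(n)$, because $\mathrm E\|\hat\Sigma_S^{-1}\|=O(1)$. Also $\ell'/n=-\langle u,a\rangle+o_p(1)$. Hence

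$$\langle u,a\rangle\to0\quad\text{in probability.} \tag{A.14}$$

*Step 2: enlarging the estimator.* Let $\mathcal U_0$ be spanned by the fitted reductions and the slice indicators. Let $\mathcal U_{j+1}$ be spanned by $P_{\mathcal X}\mathcal U_j$ and the restrictions of elements of $\mathcal U_j$ to single slices. For fixed $j$, this space has bounded dimension and is determined by $\mathcal X$.

By (A.14), $\|P_{\mathcal U_j}P_{\mathcal X}a\|\to0$ in probability. This remains true for $j=l_n$ if $l_n\to\infty$ slowly enough. The squared norms of $P_{\mathcal U_j}s$ increase and are at most $d$. So for some $j<l_n$,

$$\|P_{\mathcal U_{j+1}}s-P_{\mathcal U_j}s\|^2\le d/l_n.$$

Put $Z_n=P_{\mathcal X}P_{\mathcal U_j}s$. It lies in $\mathcal U_{j+1}$ and is at least as close to $s$ as $P_{\mathcal U_j}s$ is. Thus $Z_n-P_{\mathcal U_j}s\to0$. Three consequences follow:

- $\langle Z_n,a\rangle\to0$ in probability.
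- Within each slice, $s-Z_n$ is asymptotically orthogonal to $1$ and $Z_n$.
- The estimator satisfies $O_n\le\mathrm{var}(Z_n)+o(1)$.

*Step 3: the fixed point.* Pass to subsequences on which the finitely many slice moments converge. By Lemma 1, the limit $Z$ is $\tau$-admissible. Put $T=V-C_Y\ge0$ and $\bar T=\mathrm ET=I-C$. Step 2 gives

$$K_Y=T-TV^{-1}T,\qquad K=\bar T-\bar T^2,\qquad \mathrm E\,\mathrm{tr}(V^{-1}C_Y)=\tau\,\mathrm{tr}\,C.$$

Let $\varepsilon$ be the intraslice residual of $Z$ on $S$. It lies in $\mathrm{span}(T)$. By (4.1),

$$\begin{aligned}\mathrm E\big\|(T^+)^{1/2}(\varepsilon-T\bar T^+g)\big\|^2&=\mathrm E\,\mathrm{tr}(K_YT^+)-\tau\,\mathrm{tr}(K\bar T^+)\\&=\tau\dim\ker\bar T-\mathrm E\dim\ker T.\end{aligned}$$

Since $\ker\bar T\subseteq\ker T$ and $\tau<1$, all these kernels vanish, and $\varepsilon=T\bar T^{-1}g$. Taking conditional variances gives

$$T^{-1}-V^{-1}=\tau(\bar T^{-1}-I).$$

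Call the right side $\Lambda$. It solves (3.1), so $\Lambda\le\Lambda_*$ and $C=\Lambda(\Lambda+\tau I)^{-1}\le O_*$. Lemma A.3 proves (a).

*Part (b).* Take $X=(S,W)$. The law of the sample of $W$ is invariant under rotations within slices. So the conditional law of $R(\tilde B)$ depends on the $S_i$ only through their slice sums of $(S,SS^T)$.

Given the labels, the distinct entries of these sums have a density for large $n$ and a nonsingular covariance. After standardization they converge in total variation to a nondegenerate normal law, by Prokhorov's local limit theorem (see Bally and Caramellino 2016).

The same holds, with the same centering, if $S$ is replaced within each slice by a normal vector with the same mean and covariance. The two sequences of laws are therefore mutually contiguous, and (a) implies (b). ∎

*Proof of Corollary 1.* Apply Theorem 1 to $\hat B$ with $\tilde Y=Y$, and Theorem 2(b) to $\tilde B$ with its own slices. By Proposition 1, the first value of $R_*$ is at least the second. ∎
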